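# Trap or Pathway? The AI–Renewables Game Beyond Power Laws and Firm Supply

Claude

*Autonomous unpublished manuscript*

**Abstract.** Climate stress makes artificial intelligence (AI) more valuable for adaptation, and a policymaker may respond by building renewable capacity on which AI can grow. Gui and Dai (2026) show that this response can raise AI's emissions (an "adaptation trap") or eliminate them (an "adaptation pathway"). With power-law scaling, linear damages, and firm renewable supply, the direction depends on whether market value is convex or concave in energy use. We analyze their game for any smooth value curve, any distribution of renewable output, and convex damages of subexponential growth. We determine exactly when some strictly convex investment cost produces a trap. Across a class of "regular" output distributions, traps are ruled out if and only if value net of renewable cost is concave in the *logarithm* of energy, between the all-fossil and all-renewable scales. The class cannot be enlarged. For concave power laws with a nonbinding capability frontier, we find the critical exponent for every output distribution. It equals Gui and Dai's value of one only when output is constant. Under uniform output, it equals the ratio of renewable to fossil cost. We also derive long-run emissions for each investment cost and recover their two main propositions as special cases, correcting one boundary case.

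*Key words:* artificial intelligence, renewable energy, intermittency, climate adaptation

## 1. Introduction

Renewable capacity built for AI displaces fossil power. It also makes computation cheaper, and the larger load that follows may need fossil backup. Because AI can help societies adapt to climate change, a worsening climate gives policymakers a reason to encourage that larger load. The effect on emissions is therefore unclear.

Gui and Dai (2026) study this question in a game in which a policymaker builds capacity and a developer then chooses capability $x$. Capability earns $\theta x^\lambda$ and uses $kx^{1+\alpha}$ units of energy. Their main results, Propositions 3 and 4, turn on the ratio $\rho=\lambda/(1+\alpha)$. When $\rho\ge1$ ("market-led scaling"), climate stress can move the equilibrium from clean to fossil power. When $\rho<1$ ("resource-led scaling"), it can move the equilibrium only the other way.

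These results assume power laws, linear damages, and renewable output that is always available. An extension treats output that is either fully on or fully off, and shows that the pathway can then fail. This leaves open what separates trap from pathway in general.

We answer that question for any continuously differentiable value curve, any distribution of output, and convex damages of subexponential growth. Call an economy *trap-free* if emissions never rise with climate stress, whatever the strictly convex cost of capacity. We obtain three sets of results.

First, we give necessary and sufficient conditions for an economy to be trap-free (Propositions 2 and 3). Under firm supply, the condition restricts the slope of the value curve. Under uniformly distributed output, net value must be concave in log energy over the relevant range. The same condition suffices for every *regular* distribution, including the lognormal, gamma, and Weibull families, and it is not sufficient for any other distribution.

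Second, we describe the equilibrium path for each investment cost (Propositions 4 and 5). With firm supply and linear damages, fossil power can come and go repeatedly, and we give a sharp bound on the number of episodes. We also find the limit of emissions as stress grows, for every output distribution. Gui and Dai's two propositions follow as a corollary.

Third, we locate the boundary between trap and pathway for power laws with $\rho<1$ and a nonbinding frontier (Proposition 6). Any variability in output pushes the boundary below one. Under uniform output it is $c_r/c_f$, the ratio of renewable to fossil cost.

The difference matters at Gui and Dai's own parameter values. Their calibrated pathway instance has $\rho\approx0.80$ and $c_r/c_f\approx0.45$. When we make its output uniform with the same mean, emissions rise by more than 90% as the baseline stock goes from zero to 10 billion tons.

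Section 2 reviews related work, and Section 3 sets out the model. Sections 4 and 5 study the developer and the policymaker. Section 6 presents the calibrated example, and Section 7 concludes.

## 2. Literature

Three lines of research bear on our results.

### 2.1. AI Growth and Emissions

The closest work is Gui and Dai (2026), to whom the game and the ideas of trap and pathway are due. Their Section EC.2.2 shows that, with power laws and on–off output, emissions can increase with capacity. The inequality $\rho>c_r/c_f$ appears there as part of a sufficient condition for full capacity to emit more than zero capacity. We show that the same inequality is the exact trap boundary for a family of continuous distributions, and we derive it from a condition that needs no power law.

Schmidt (2026) and Ye et al. (2026) assess AI's climate effects in dynamic macroeconomic models. Golden et al. (2026) study the expected gap between data-center load and renewable delivery under different procurement contracts. That gap is also our measure of fossil use. We ask how it moves when load responds to capacity.

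### 2.2. Intermittency and Rebound

Aflaki and Netessine (2017), Ambec and Crampes (2019), and Kök et al. (2020) analyze investment in intermittent and conventional generation. Baranes et al. (2017) examine when the two are complements. The demand response in our model is a form of rebound (Gillingham et al. 2016).

Our regularity condition is a lower-tail counterpart of the decreasing generalized mean residual demand property used by Leonardos et al. (2017). It plays a role similar to that of increasing generalized failure rates in pricing (Lariviere 2006). We also use standard monotone comparative statics (Topkis 1978) and the construction behind the rising sun lemma (Riesz 1932).

### 2.3. Maladaptation

Adaptation that raises emissions is a recognized form of maladaptation (Barnett and O'Neill 2010). Antoci et al. (2022) model self-protection that worsens environmental degradation. Here the policymaker internalizes the damage but can influence adaptation only through clean capacity.

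## 3. Model

A policymaker chooses renewable capacity $y\ge0$. A developer observes $y$ and chooses capability.

### 3.1. Load, Renewable Output, and Emissions

Energy use increases continuously and strictly with capability, so we let the developer choose its load $q\in[0,k]$ directly. The frontier is $q=k$. Market value $R(q)$ is continuous on $[0,k]$ and continuously differentiable on $(0,k]$, with $R(0)=0$. Its shape is otherwise unrestricted.

Unit energy costs satisfy $0<c_r<c_f$. Write
$$\Delta=c_f-c_r,\qquad N(q)=R(q)-c_rq .$$
We call $N$ *net value*. The *all-fossil scale* $q_f$ is the largest maximizer of $N(q)-\Delta q$. The *all-renewable scale* $q_r$ is the smallest maximizer of $N$. Thus $q_f\le q_r$.

A unit of capacity yields output $A\ge0$, which is not identically zero and has distribution function $F$ across the hours of the period. Supply is *firm* if $A\equiv1$. Load is constant across hours, and fossil power covers any shortfall. Fossil use is
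$$S(q,y)=\mathbb E\,(q-Ay)^+ .$$
For $y>0$, this equals $yG(q/y)$, where $G(t)=\int_0^tF(s)\,ds$. Emissions are $E=e_fS$ with $e_f>0$. The *fossil share* is $S/q$, defined when $q>0$.

The developer earns
$$\Pi(q,y)=N(q)-\Delta S(q,y).$$
As in Gui and Dai, it selects the largest maximizer, denoted $q^*(y)$. Its *emissions response* is $\mathcal E(y)=e_fS(q^*(y),y)$.

### 3.2. Welfare and Equilibrium

Given a baseline emissions stock $d\ge0$, welfare is
$$W(q,y;d)=\eta\,\Pi(q,y)-\xi\,\big(1-a(q)\big)\,h\big(d+e_fS(q,y)\big)-V(y),$$
with $\eta,\xi>0$. We maintain three assumptions.

- Adaptation $a:[0,k]\to[0,1)$ is continuous and strictly increasing.
- Damage $h\ge0$ is continuously differentiable, strictly increasing, and convex. It is subexponential: $h(d+c)/h(d)\to1$ as $d\to\infty$ for each $c>0$. We call damages *linear* if $h(s)=s$.
- Investment cost $V$ is continuously differentiable, strictly increasing, and strictly convex, with $V(0)=0$.

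The *Gui–Dai model* has $R(q)=\theta(q/k)^\rho$, $a(q)=b(q/k)^{1/(1+\alpha)}$, linear damages, and firm supply. Their proofs also use strict convexity of $V$.

Because $q^*$ can jump, the policymaker may want to stop just short of a jump. We therefore define an *outcome* as a point in the closure of $\{(q^*(y),y):y\ge0\}$, and an *equilibrium* as an outcome that maximizes $W$. An equilibrium exists because $W$ is continuous and tends to $-\infty$ as $y\to\infty$. Any capacity that maximizes $W(q^*(y),y;d)$ gives an equilibrium. Our comparative statics hold for every selection of equilibria.

**Definition 1.** A *trap* occurs if, for some $d_1<d_2$, an equilibrium at $d_2$ has higher emissions than an equilibrium at $d_1$. The economy, meaning all primitives except $V$, is *trap-free* if no $V$ produces a trap.

Gui and Dai use "trap" both for a rise in emissions and for their persistence. We treat persistence separately in Proposition 5.

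## 4. The Developer's Choice of Scale

We begin with the second stage. For $q,y\in[0,k]$, define
$$\psi(q)=\max_{s\le q}N(s)-\Delta q,$$
and let $\ell(y)$ be the largest maximizer of $\psi$ on $[y,k]$.

**Proposition 1.**

(i) *The response $q^*$ is nondecreasing and right-continuous, and $q^*(0)=q_f$. If $\mathcal E(y)>0$, then $q^*(y)\le q_r$.*

(ii) *On $y>0$, the ratio $q^*(y)/y$ is nonincreasing if $R$ is concave. If $R$ is convex, the ratio is nondecreasing as long as $q^*(y)<k$.*

(iii) *Under firm supply, $\max\{q^*(y),y\}=\ell(y)$ for $y\in[0,k]$. Hence $\mathcal E(y)=e_f(\ell(y)-y)$.*

All proofs appear in Section EC.1.

Under firm supply, part (iii) shows that the developer uses fossil power only at loads in
$$\mathcal L=\{\ell(y):\ell(y)>y\}.$$
We call these *lock-in levels*. Each is a local maximizer of $R(q)-c_fq$. A power law has at most one, but other curves can have many.

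Intermittency adds a different force. Suppose $F$ is continuous, the choice $q$ is interior, and emissions are positive. With $t=q/y$, the first-order condition $N'(q)=\Delta F(t)$ gives
$$\mathcal E(y)=\frac{e_f}{\Delta}\,m(q)\,\sigma(t),\qquad m(q)=qN'(q),\qquad \sigma(t)=\frac{G(t)}{tF(t)}. \tag{1}$$
The factor $m$ is the marginal net value of log energy. The factor $\sigma(t)=\mathbb E[1-A/t\mid A\le t]$ is the average depth of a shortfall. The first depends only on the value curve and the second only on the output distribution, which suggests a separate condition for each.

**Definition 2.** The distribution $F$ is *regular* if $\log G(e^u)$ is concave in $u$ where $G>0$. Equivalently, $\sigma$ is nondecreasing where $G>0$.

Firm supply is regular. So is any $A$ whose logarithm has a log-concave density. This follows from $G(e^u)=\int_{-\infty}^ue^vF(e^v)\,dv$ and two uses of the fact that the running integral of a log-concave function is log-concave (Prékopa 1973). Examples include uniform, lognormal, gamma, and Weibull output. They also include the *power distributions*
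$$F(t)=\min\{(t/\bar A)^\gamma,1\},\qquad \bar A,\gamma>0,$$
which are uniform when $\gamma=1$ and approach constant output as $\gamma\to\infty$. A distribution with an atom at zero is not regular.

## 5. Emissions in Equilibrium

### 5.1. Exact Conditions for a Trap

We first show that the policymaker can be removed from the question of whether a trap is possible.

**Proposition 2.** *Fix an economy and numbers $u<v$. The following are equivalent.*

(a) *For some $V$ and $d_1<d_2$, there are equilibria at these stocks with emissions $E_1<u$ and $E_2>v$.*

(b) *There are capacities $y_1<y_2$ with $\mathcal E(y_1)<u$ and $\mathcal E(y_2)>v$.*

(c) *For some $V(y)=gy^\mu$ and some $d_2>0$, every equilibrium at $d=0$ emits less than $u$, and every equilibrium at $d_2$ emits more than $v$.*

*In particular, the economy is trap-free if and only if $\mathcal E$ is nonincreasing.*

Whether an economy is trap-free thus does not depend on $a$, $h$, $\eta$, or $\xi$. The construction behind (c) may need a large exponent $\mu$ and a large stock. Section 6 gives a trap at calibrated values.

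Our main result expresses the criterion in terms of primitives.

**Proposition 3.**

(i) *Under firm supply, the economy is trap-free if and only if $\psi$ is strictly decreasing on $[q_f,k]$.*

(ii) *The following are equivalent:*

- (a) *the economy is trap-free for every regular $F$;*
- (b) *it is trap-free for at least one power distribution;*
- (c) *net value is concave in $\log q$ on $(q_f,q_r)$, that is, $q\,(R'(q)-c_r)$ is nonincreasing there.*

(iii) *If $F$ is not regular, some increasing concave $R$ satisfies (c) and yet gives an economy that is not trap-free.*

(iv) *The economy is trap-free for every $F$ if and only if $q_f=q_r$.*

Under firm supply, a concave value curve leads the developer to expand beyond $q_f$ only within clean capacity. With variable output, added load can require backup. Emissions then fall only if shortfalls shrink fast enough to offset the growth in load, and condition (c) gives the required rate.

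Part (ii) also shows that testing a value curve against uniform output settles the question for all regular distributions together. By part (iii), no further distribution can be added to that class. Part (iv) shows that a guarantee for all distributions exists only when the all-fossil scale already maximizes net value.

### 5.2. The Path for a Given Investment Cost

We now fix $V$. A *fossil spell* is a maximal interval of stocks at each of which some equilibrium has positive emissions. For $q\in\mathcal L$, let
$$\underline y(q)=\min\{y:q^*(y)=q\},\qquad \kappa(q)=\eta\Delta+\xi e_f\big(1-a(q)\big),$$
and let $\hat y(q)$ maximize $\kappa(q)y-V(y)$ on $[\underline y(q),q]$.

**Proposition 4.** *Suppose damages are linear.*

(i) *For every $F$, equilibrium load and capacity are nondecreasing in $d$, and capacity changes only when load does. If $R$ is concave, the fossil share is nonincreasing in $d$. If $R$ is convex, the fossil share and emissions are nondecreasing as long as load is below $k$.*

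(ii) *Under firm supply, every equilibrium with positive emissions equals $(q,\hat y(q))$ for some $q\in\mathcal L$ with $V'(q)>\kappa(q)$. Each such pair is an equilibrium on a closed, possibly empty, interval of stocks. Hence there are at most $|\mathcal L|$ fossil spells.*

(iii) *Under firm supply, if $\mathcal L$ is finite, some $V(y)=gy^\mu$ produces exactly $|\mathcal L|$ fossil spells.*

Part (i) shows that the distinction between concave and convex value survives intermittency as a statement about carbon *intensity*. Total emissions follow the different boundary in Proposition 3.

Parts (ii) and (iii) show that a single switch is not a general feature of the game. The curve with
$$N'(q)=\Delta\left[\tfrac34-\tfrac12\cos(2\pi nq/k)\right]$$
has $n$ lock-in levels, because $\psi$ has $n$ interior peaks of decreasing height. Even the S-shaped case $n=1$ can produce a trap followed by a pathway.

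We next ask whether emissions persist, allowing general $h$ and $F$. Let
$$\bar q=\lim_{y\to\infty}q^*(y),\qquad Y=\{y:q^*(y)=\bar q\},\qquad \bar\kappa=\eta\Delta+\xi e_f\big(1-a(\bar q)\big)h'(\infty).$$

**Proposition 5.** *As $d\to\infty$, equilibrium load converges to $\bar q$ and emissions converge to a limit $E_\infty$.*

(i) *If $Y$ is nonempty and $\bar\kappa<\infty$, then $E_\infty=e_fS(\bar q,y_\infty)$, where $y_\infty$ minimizes $\bar\kappa S(\bar q,y)+V(y)$ over $Y$. Otherwise, $E_\infty=e_fF(0)\,\bar q$.*

(ii) *Under firm supply, $E_\infty>0$ if and only if*
$$k\in\mathcal L\quad\text{and}\quad V'(k)>\eta\Delta+\xi e_f\big(1-a(k)\big)h'(\infty).$$
*The first condition holds if $q_r=k$ and $R'(k)>c_f$. It fails unless $q_r=k$ and $R'(k)\ge c_f$.*

Under firm supply, lasting emissions therefore require that the last unit of energy at the frontier be worth its fossil price. They also require bounded marginal damages. If value levels off before the frontier, or if damages are quadratic, emissions tend to zero.

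**Corollary 1** (Gui and Dai 2026, Propositions 3 and 4). *In the Gui–Dai model, let (K) denote the condition $V'(k)>\eta\Delta+(1-b)e_f\xi$.*

(i) *If $\rho>1$, a fossil spell exists if and only if (K) holds and $\theta>\max\{c_fk/\rho,\,c_rk\}$. It has the form $[\bar d_m,\infty)$, and the fossil equilibrium is constant on it. If $\rho=1$, the same holds with the condition $\theta\ge c_fk$.*

(ii) *If $\rho<1$, the fossil spell is $[0,\infty)$ when (K) holds and $\theta\ge c_fk/\rho$. Otherwise, there is either no spell or one bounded spell $[0,\bar d_c]$.*

Apart from ties at the thresholds, this differs from the original in one boundary case. When $\rho=1$ and $\theta=c_fk$, the tie-breaking rule selects the frontier at every capacity. Emissions are then positive under (K), although their Proposition 3(i)(a) lists this case as carbon-free.

### 5.3. Power Laws: The Boundary under Intermittency

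We return to $R(q)=\theta(q/k)^\rho$, keeping $a$ and $h$ general. Write
$$r=c_r/c_f,\qquad P(t)=c_r+\Delta F(t),\qquad \phi(t)=G(t)/t,$$
and define
$$\rho^*(F)=1-\sup\frac{\log[P(t_2)/P(t_1)]}{\log[\phi(t_2)/\phi(t_1)]}.$$
The supremum runs over $t_1<t_2$ with $G(t_1)>0$ and $F(t_1)<F(t_2)$. An empty supremum is zero, and a ratio with zero denominator is $+\infty$.

**Proposition 6.** *Suppose $0<\rho<1$ and $\rho\theta\le c_rk$, so that the frontier does not bind.*

(i) *The economy is trap-free if and only if $\rho\le\rho^*(F)$.*

(ii) *We have $\rho^*(F)=1$ if and only if output is constant. Every regular $F$ has $\rho^*(F)\ge r$, with equality for every power distribution.*

(iii) *If output is zero with probability $p_0\in(0,1)$ and otherwise uniform on $[0,1]$, the economy is trap-free if and only if $\rho\le r-p_0(1-r)$.*

(iv) *If $\rho>r$ and $F$ is regular, equilibrium emissions at any $d_1<d_2$ satisfy $E_2\le\Gamma E_1$ for every $V$, where*
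$$\Gamma=\frac{1-\rho}{1-r}\left(\frac{\rho}{r}\right)^{\rho/(1-\rho)}.$$
*For each power distribution, no smaller factor holds for all $V$.*

For power distributions, the boundary stays at $r$ however concentrated output becomes. Concentration reduces the absolute size of the trap, because emissions at loads above $q_f$ equal $e_fm(q)/((1+\gamma)\Delta)$. The rise is also temporary, since Proposition 5 gives $E_\infty=0$.

### 5.4. Implications for Policy

Three lessons follow. First, a rising clean share does not show that emissions are falling. With concave value and linear damages, the clean share never falls with climate stress, even during a trap.

Second, evidence of resource-led scaling does not rule out a trap. The scaling exponent must be compared with a threshold that depends on energy costs and on the output distribution.

Third, a higher fossil price can shrink a trap without removing it. In the setting of Proposition 6(iv) with a power distribution, raising $c_f$ lowers the peak to which emissions climb. It also lowers $r$, so $\rho>r$ continues to hold.

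## 6. A Calibrated Counterfactual

Instance C of Gui and Dai is their example of the adaptation pathway. Under firm supply, they find it carbon-free at every stock. Its parameters are
$$\theta=19.42,\quad \lambda=1.98,\quad \alpha=1.467,\quad k=311.32,\quad c_r=0.065,\quad c_f=0.146,$$
$$e_f=0.187,\quad \xi=0.095,\quad \eta=1.88,\quad b=0.15,\quad V(y)=0.036y^{1.34}.$$
Money is in billions of dollars, energy in TWh, and emissions in million tons of CO₂e.

Proposition 6 applies, with $\rho\approx0.803$. The boundary is $0.445$ under uniform output. It is $0.168$ if output is zero half the time and uniform otherwise. The sharp factor for regular output is $\Gamma\approx3.9$.

Now keep every parameter, including $V$, and let $A$ be uniform on $[0,2]$, so that mean output is unchanged. Section EC.2 establishes the following bounds.

| Baseline stock | Load (TWh) | Fossil share | Emissions (million tons) |
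|---|---|---|---|
| 0 | below 4.3 | above 32% | below 0.255 |
| 10 billion tons | 20.9 to 26.9 | 10% to 12.5% | above 0.490 |

The fossil share falls by more than half while emissions rise by more than 90%. The uniform distribution is a stylized choice, so these numbers illustrate the mechanism and are not a forecast.

## 7. Conclusion

We have characterized when climate stress can raise AI's emissions in the game of Gui and Dai. Concavity of value in energy rules out a trap under firm supply. Across regular output distributions, the exact requirement is concavity of net value in log energy between the all-fossil and all-renewable scales.

The analysis retains one period, one developer, and an inflexible load. Whether similar conditions hold when the carbon stock accumulates over time, or when developers compete, remains open.

---

# Electronic Companion

## EC.1. Proofs

The function $S$ is jointly continuous and lies in $[0,k]$. It is convex and nonincreasing in $y$. It is nondecreasing in $q$, and strictly increasing where positive. For $y>0$, its right and left derivatives in $q$ are $F(t)$ and $F(t-)$, where $t=q/y$.

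*Proof of Proposition 1.* (i) For $q_1<q_2$, the difference
$$S(q_2,y)-S(q_1,y)=\int_{q_1}^{q_2}\Pr(Ay\le s)\,ds$$
is nonincreasing in $y$. A load that is at least as profitable as all smaller loads therefore remains so when $y$ rises. Hence $q^*$ is nondecreasing.

By continuity, $q^*(y+)$ maximizes $\Pi(\cdot,y)$, so it cannot exceed $q^*(y)$. This gives right-continuity. Because $S(q,0)=q$, we have $q^*(0)=q_f$. If $q>q_r$ and $S(q,y)>0$, then $S(q,y)>S(q_r,y)$ and $N(q)\le N(q_r)$, so $q$ is not optimal.

(ii) For $0\le s<t\le k/y$,
$$\frac{\Pi(ty,y)-\Pi(sy,y)}{y}=\int_s^t\big[N'(uy)-\Delta F(u)\big]\,du .$$
This is nonincreasing in $y$ if $R$ is concave and nondecreasing if $R$ is convex. Let $0<y_1<y_2$ and $t_i=q^*(y_i)/y_i$.

In the concave case, $t_2$ is at least as good as every smaller ratio at $y_2$, and hence at $y_1$. Thus $t_1\ge t_2$.

In the convex case, we may assume $t_1>0$. Put $y_3=\min\{y_2,k/t_1\}\ge y_1$. The ratio $t_1$ is at least as good as every smaller ratio at $y_3$, so $q^*(y_3)\ge t_1y_3$. If $q^*(y_2)<k$, this forces $y_3=y_2$, and so $t_2\ge t_1$.

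(iii) Let $\hat\Pi(q)=\max_{s\le q}N(s)-\Delta(q-y)^+$. Then $\Pi(q,y)\le\hat\Pi(q)\le\Pi(s,y)$, where $s\le q$ attains the inner maximum. The two functions therefore have the same maximum value.

The function $\hat\Pi$ is nondecreasing on $[0,y]$ and equals $\psi+\Delta y$ on $[y,k]$. Its largest maximizer is thus $\ell(y)$, and $q^*(y)\le\ell(y)$. If $\ell(y)>y$, the inner maximum at $\ell(y)$ must be attained at $s=\ell(y)$, because a smaller $s$ would give $\Pi(s,y)>\hat\Pi(\ell(y))$. In that case $q^*(y)=\ell(y)$. *Q.E.D.*

We record four consequences. Outcomes are written $z=(q,y)$ and compared componentwise.

**(O1)** The outcomes are the points $(q^*(y),y)$ and, for $y>0$, the points $(q^*(y-),y)$. They are totally ordered.

**(O2)** Distinct outcomes $z_1\le z_2$ can be approximated by points on the graph of $q^*$ with strictly ordered capacities and with loads at most $q_1$ and $q_2$. To do so, keep any graph point fixed and approach any left-limit point from the left.

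**(O3)** Two equilibria at the same stock with the same load coincide. Otherwise their midpoint would be an outcome, and it would be strictly better because $W(q,\cdot\,;d)$ is strictly concave.

**(O4)** Under firm supply, $\ell$ is constant on $[y,\ell(y)]$. Hence $q^*=q$ on $[\underline y(q),q]$ for each $q\in\mathcal L$. Also, $q^*(y-)>y$ implies $q^*(y-)=q^*(y)$. The outcomes with positive emissions are therefore exactly the pairs with $q\in\mathcal L$ and $\underline y(q)\le y<q$. Each $q\in\mathcal L$ locally maximizes $N(q)-\Delta q$, so $N'(q)\ge\Delta$, with equality if $q<k$.

The next lemma constructs an investment cost under which the equilibrium approaches a chosen load.

**Lemma EC.1.** *Let $0<y_1<y_2$ and $V_\mu(y)=\mu^{-1}(y/y_1)^\mu$. For large $\mu$, define $d_\mu$ by $h(d_\mu)=(y_2/y_1)^\mu$. As $\mu\to\infty$, every selection of equilibria satisfies the following.*

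(a) *At $d=0$, $\limsup E\le\mathcal E(y_1)$.*

(b) *At $d=d_\mu$, load converges to $q^*(y_2)$ and $\liminf E\ge\mathcal E(y_2)$.*

*Proof.* Write $q_i=q^*(y_i)$.

(a) At $d=0$, the function $W+V_\mu$ is bounded and does not depend on $\mu$. Also, $V_\mu(y_1)\to0$, whereas $V_\mu(y)\to\infty$ for $y>y_1$. Comparison with $(q_1,y_1)$ shows that equilibrium capacities are bounded. It also shows that every limit point is an outcome $(q,y)$ with $y\le y_1$, whose emissions $E$ satisfy
$$\eta\Pi(q,y)-\xi(1-a(q))h(E)\ \ge\ \eta\Pi(q_1,y_1)-\xi(1-a(q_1))h(\mathcal E(y_1)).$$
Here $q\le q_1$ and $\Pi(q,y)\le\Pi(q,y_1)\le\Pi(q_1,y_1)$. It follows that $h(E)\le h(\mathcal E(y_1))$, so $E\le\mathcal E(y_1)$.

(b) We have $d_\mu\to\infty$. Because $\Pi$ and $S$ are bounded and $h$ is subexponential,
$$\frac{W(q,y;d_\mu)}{h(d_\mu)}=-\xi\big(1-a(q)\big)-\frac1\mu\Big(\frac y{y_2}\Big)^\mu+o(1)$$
uniformly in $(q,y)$. Comparison with $(q_2,y_2)$ shows that capacities are bounded and that every limit point is an outcome with $y\le y_2$ and $a(q)\ge a(q_2)$. Hence $q=q_2$ and $S(q,y)\ge S(q_2,y_2)$. *Q.E.D.*

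*Proof of Proposition 2.* Clearly (c) implies (a). Given (b), right-continuity of $\mathcal E$ lets us take $y_1>0$, and Lemma EC.1 then gives (c).

Assume (a), with equilibria $z_1$ and $z_2$. Suppose that $z_2\le z_1$, and put $\Phi(d)=W(z_1;d)-W(z_2;d)$. Because $q_2\le q_1$ and $E_2>E_1$,
$$\Phi'(d)=\xi\big[(1-a(q_2))h'(d+E_2)-(1-a(q_1))h'(d+E_1)\big]\ge0,$$
with strict inequality if $q_2<q_1$. Optimality gives $\Phi(d_1)\ge0\ge\Phi(d_2)$. Hence $q_1=q_2$ and $\Phi(d_1)=0$. By (O3), $z_1=z_2$, which contradicts $E_1<E_2$.

Thus $z_1\le z_2$ by (O1), and (O2) gives (b). *Q.E.D.*

The next lemma is a version of (1) that allows atoms and boundary choices.

**Lemma EC.2.** *Let $F$ be regular and $0<y_1<y_2$. Write $q_i=q^*(y_i)$, $t_i=q_i/y_i$, and $S_i=S(q_i,y_i)$. Suppose $0<q_1<q_2$ and $S_2>0$. Then*
$$m(q_1)\le\Delta q_1F(t_1),\qquad m(q_2)\ge\Delta q_2F(t_2-)>0. \tag{EC.1}$$
*If also $t_2\le t_1$, then $m(q_1)\,S_2\le m(q_2)\,S_1$.*

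*Proof.* The right derivative of profit at $q_1<k$ is nonpositive, and the left derivative at $q_2>0$ is nonnegative. Also, $G(t_2)>0$ implies $F(t_2-)>0$. This proves (EC.1).

Suppose $t_2\le t_1$, so that $G(t_1)>0$. Put
$$\varepsilon_1=\frac{t_1F(t_1)}{G(t_1)},\qquad \varepsilon_2=\frac{t_2F(t_2-)}{G(t_2)}.$$
These are the right derivative of $\log G(e^u)$ at $\log t_1$ and its left derivative at $\log t_2$. Regularity gives $\varepsilon_2\ge\varepsilon_1$. Now (EC.1) reads $m(q_1)\le\Delta\varepsilon_1S_1$ and $m(q_2)\ge\Delta\varepsilon_2S_2$. Therefore
$$m(q_1)S_2\le\Delta\varepsilon_1S_1S_2\le\Delta\varepsilon_2S_1S_2\le m(q_2)S_1. \qquad\textit{Q.E.D.}$$

*Proof of Proposition 3.* By Proposition 2, it suffices in each part to decide whether $\mathcal E$ is nonincreasing.

(i) By Proposition 1(iii), $\mathcal E(y)=e_f(q_f-y)$ on $[0,q_f]$. Also, $\mathcal E(y)=0$ for $y\ge k$. So $\mathcal E$ is nonincreasing exactly when $\ell(y)=y$ throughout $[q_f,k]$. This holds exactly when $\psi$ is strictly decreasing there.

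(iv) Suppose $q_f=q_r$ and $\mathcal E(y_2)>0$. Proposition 1(i) gives $q^*=q_f$ on $[0,y_2]$. Hence $\mathcal E(y_1)\ge\mathcal E(y_2)$ for every $y_1<y_2$.

Suppose instead that $q_f<q_r$. We use Gui and Dai's on–off distribution, with $A=0$ with probability $p_0$ and $A=1$ otherwise. At $y=q_f$, profit on $[q_f,k]$ equals $N(q)-\Delta q$ plus a constant. Hence $q^*(q_f)=q_f$ and $\mathcal E(q_f)=e_fp_0q_f$. At $y=k$, profit is $N(q)-p_0\Delta q$. Because $N(q_r)>N(q_f)$, a small $p_0>0$ gives $q^*(k)>q_f$. Then $\mathcal E(k)=e_fp_0q^*(k)>\mathcal E(q_f)$.

(ii) Power distributions are regular, so (a) implies (b).

*(c) implies (a).* By part (iv), we may assume $q_f<q_r$. We first show that $q_f>0$. If $q_f=0$, then $N(q_r)>N(0)$ gives $m(\hat q)>0$ for some $\hat q\in(0,q_r)$. Condition (c) then gives $N'(q)\ge m(\hat q)/q$ on $(0,\hat q)$, which contradicts continuity of $N$ at zero. Thus $q_f>0$, and by continuity $m$ is nonincreasing on $[q_f,q_r]$.

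Take $0<y_1<y_2$ and use the notation of Lemma EC.2. If $q_1=q_2$ or $S_2=0$, then $S_2\le S_1$. Otherwise $q_f\le q_1<q_2\le q_r$, and (EC.1) gives
$$0<\Delta q_2F(t_2-)\le m(q_2)\le m(q_1)\le\Delta q_1F(t_1).$$
Hence $F(t_2-)<F(t_1)$, which forces $t_2\le t_1$. Lemma EC.2 now gives $S_2\le S_1$. Right-continuity extends the comparison to $y_1=0$.

*(b) implies (c).* For a power distribution, $S$ is strictly increasing in $q$. A jump in $q^*$ would make $\mathcal E$ jump upward, so $q^*$ is continuous.

Proposition 1(i) gives $q^*\le q_r$. As $y\to\infty$, we have $S(k,y)\to0$, so the limit of $q^*(y)$ maximizes $N$ and must equal $q_r$. Thus $q^*$ takes every value in $(q_f,q_r)$.

Consider the open set $U=\{y>0:q^*(y)>\bar Ay\}$. For $y\in U$, the load $q^*(y)$ is the largest maximizer of $N(q)-\Delta q$ on $[\bar Ay,k]$. For sufficiently close $y_1<y_2$ in $U$, both responses exceed $\bar Ay_2$. Both are then the largest maximizer on $[\bar Ay_2,k]$, so they coincide. Hence $q^*$ is constant on each component of $U$.

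A component with left endpoint $l>0$ would have $q^*(y)=q^*(l)\le\bar Al<\bar Ay$ at its points, which is impossible. Therefore $q^*=q_f$ on $U$.

It follows that $t=q/y\le\bar A$ whenever $q=q^*(y)\in(q_f,q_r)$. There, $G(t)=tF(t)/(1+\gamma)$ and $N'(q)=\Delta F(t)$, so
$$\mathcal E(y)=\frac{e_f\,m(q^*(y))}{(1+\gamma)\Delta}. \tag{EC.2}$$
Because $q^*$ is nondecreasing and $\mathcal E$ is nonincreasing, (c) follows.

(iii) Where $G>0$, the function $\log G(e^u)$ is locally Lipschitz, with right derivative $1/\sigma(e^u)$. If it is not concave, there are $t_2<t_1$ with $G(t_2)>0$ and $\sigma(t_2)>\sigma(t_1)$.

Put $c=\Delta kF(t_2)/2$, and define $N$ by $N(0)=0$ and $N'(q)=\min\{2\Delta,c/q\}$. Then $R$ is increasing and concave, $q_f=c/\Delta$, and $q_r=k$. Moreover, $m=c$ on $(q_f,q_r)$, so (c) holds.

Let $q_i=c/(\Delta F(t_i))$ and $y_i=q_i/t_i$. Then $y_1<y_2$. The concave function $\Pi(\cdot,y_i)$ has right derivative zero at $q_i$ and negative beyond it, so $q^*(y_i)=q_i$. Hence $\mathcal E(y_i)=e_fc\,\sigma(t_i)/\Delta$, and $\mathcal E(y_1)<\mathcal E(y_2)$. *Q.E.D.*

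*Proof of Proposition 4.* With linear damages,
$$W(z;d)=W(z;0)-\xi\big(1-a(q)\big)d. \tag{EC.3}$$

(i) Let $z_1$ and $z_2$ be equilibria at $d_1<d_2$. Adding the two optimality inequalities gives $q_1\le q_2$. If $q_1<q_2$, then $y_1\le y_2$ by (O1). If $q_1=q_2$, the welfare difference does not depend on $d$. Both outcomes are then optimal at $d_1$, and they coincide by (O3).

The fossil share is one at $y=0$. For $y>0$, it equals $\phi(q/y)=\mathbb E(1-Ay/q)^+$, which is nondecreasing in $q/y$. The claims about shares follow from Proposition 1(ii) and (O2). In the convex case, $q_f\in\{0,k\}$, so every outcome with $0<q<k$ has $y>0$. Emissions are zero at $q=0$ and otherwise equal $e_f$ times load times the fossil share, which proves the last claim.

(ii) By (O4), an equilibrium with positive emissions has $q\in\mathcal L$ and $y\in[\underline y(q),q)$. On $[\underline y(q),q]$, welfare is $\kappa(q)y-V(y)$ plus a term free of $y$. Hence $y=\hat y(q)$, and $\hat y(q)<q$ is equivalent to $V'(q)>\kappa(q)$. By (EC.3), the stocks at which a given outcome is optimal are defined by weak affine inequalities, so they form a closed interval.

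(iii) The case $\mathcal L=\emptyset$ follows from (ii). Otherwise, list $\mathcal L$ as $q_1<\dots<q_n$ and put $l_j=\underline y(q_j)$. Because $q^*(q_j)=q_j$, we have $q_j<l_{j+1}$. Choose
$$u_j\in(l_j,q_j)\quad(j\le n),\qquad w_j\in(q_j,l_{j+1})\quad(j<n).$$
Then $\mathcal E(u_j)>0$. For $j<n$, we have $N'(q_j)=\Delta>0$, so $q_j$ is not optimal at $w_j$. Thus $q^*(w_j)\in(q_j,q_{j+1})$.

Apply Lemma EC.1 with one $y_1\in(0,u_1)$ and with $y_2$ equal in turn to $u_1<w_1<\dots<u_n$. For a single large $\mu$, this gives an increasing list of stocks. At the stock for $u_j$, every equilibrium has positive emissions. At the stock for $w_j$, every equilibrium has load outside $\mathcal L$ and hence zero emissions. There are therefore at least $n$ spells, and (ii) gives equality. *Q.E.D.*

*Proof of Proposition 5.* Let $(q_d,y_d)$ be an equilibrium at $d$, with fossil use $S_d$. Comparison with any fixed outcome $(q^*(y),y)$ gives
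$$\big(1-a(q_d)\big)h(d)\le\big(1-a(q^*(y))\big)h(d+e_fk)+C_y,$$
where $C_y$ does not depend on $d$. Dividing by $h(d)$ shows that $\liminf q_d\ge q^*(y)$. Because $y$ is arbitrary and $q_d\le\bar q$, we obtain $q_d\to\bar q$.

(i) We use two facts: $S_d\ge F(0)q_d$, and $S(\bar q,y)\to F(0)\bar q$ as $y\to\infty$. If $Y$ is empty, then $q_d\le q^*(y_d)$ forces $y_d\to\infty$. Hence $S_d\to F(0)\bar q$.

Otherwise $Y$ is a closed half-line. Fix $y\in Y$ and compare the equilibrium with $(\bar q,y)$. Replacing $a(q_d)$ by $a(\bar q)$ can only raise equilibrium welfare. The mean value theorem, applied to $h$, then gives
$$\kappa_d\big[S_d-S(\bar q,y)\big]+V(y_d)-V(y)\le\eta\big[N(q_d)-N(\bar q)\big]=o(1),$$
where $\kappa_d=\eta\Delta+\xi e_f(1-a(\bar q))h'(s_d)$ for some $s_d\ge d$. Thus $\kappa_d\to\bar\kappa$.

If $\bar\kappa=\infty$, then $\limsup S_d\le S(\bar q,y)$ for every $y\in Y$, so $S_d\to F(0)\bar q$. If $\bar\kappa<\infty$, then $y_d$ is bounded. Each limit point of $y_d$ lies in $Y$, because the set of outcomes is closed, and minimizes $\bar\kappa S(\bar q,\cdot)+V$ there. Strict convexity makes this minimizer unique.

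(ii) Under firm supply, $F(0)=0$ and $\bar q$ is the largest maximizer of $N$. Moreover, $Y=[l,\infty)$ with $l\le\bar q$. By (i), $E_\infty>0$ exactly when $l<\bar q$ and $V'(\bar q)>\bar\kappa$.

The inequality $l<\bar q$ says that $\bar q\in\mathcal L$. It implies $N'(\bar q)\ge\Delta>0$, so $\bar q=k$. Conversely, $k\in\mathcal L$ implies $\bar q=k$. This proves the criterion.

If $k\in\mathcal L$, then Proposition 1(i) gives $q_r=k$, and (O4) gives $R'(k)\ge c_f$. If $q_r=k$ and $R'(k)>c_f$, then $N$ equals its running maximum near $k$. So $\psi$ is strictly increasing near $k$, and $k\in\mathcal L$. *Q.E.D.*

*Proof of Corollary 1.* (i) If $\rho>1$, then $R(q)-c_fq$ is strictly convex. Its only possible positive local maximizer is $k$, and this requires $R'(k)=\rho\theta/k>c_f$. Also, $q_r=k$ exactly when $\theta>c_rk$. By Proposition 5(ii), $\mathcal L=\{k\}$ when both inequalities hold, and $\mathcal L$ is empty otherwise. If $\rho=1$, then $\mathcal L=\{k\}$ when $\theta\ge c_fk$, and it is empty otherwise.

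By Proposition 4(ii), there is at most one spell, and it requires $k\in\mathcal L$ and (K). Under those conditions, Proposition 5(ii) shows that the spell exists and is unbounded.

(ii) If $\rho<1$, strict concavity gives $\mathcal L=\{q_f\}$. Because $q_f$ is the smallest possible load, Proposition 4(i) shows that any spell starts at zero. By Proposition 5(ii), an unbounded spell occurs exactly when (K) holds and $q_f=k$. The latter means $\rho\theta\ge c_fk$. *Q.E.D.*

*Proof of Proposition 6.* The inverse of $R'$ is
$$Q(p)=k\Big(\frac{\rho\theta}{pk}\Big)^{1/(1-\rho)}.$$
Profit is strictly concave in $q$. Its maximizer over $[0,\infty)$ lies in $[Q(c_f),Q(c_r)]\subset(0,k]$, so the frontier can be ignored. Define $H(t)=Q(P(t))\,\phi(t)$.

(i) For each $t>0$, the capacity $y(t)=Q(P(t))/t$ induces load $Q(P(t))$ and fossil use $H(t)$. The function $y(t)$ is strictly decreasing. So if $\mathcal E$ is nonincreasing, $H$ is nondecreasing.

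Conversely, take $y>0$, $q=q^*(y)$, and $t=q/y$. Optimality gives $P(t-)\le R'(q)\le P(t)$, and hence
$$H(t)\le S(q,y)\le H(t-).$$
If $H$ is nondecreasing, these are equalities. Because $t$ is nonincreasing in $y$ by Proposition 1(ii), $\mathcal E$ is nonincreasing on $y>0$, and by right-continuity on $y\ge0$.

Finally, for $t_1<t_2$, the inequality $H(t_1)\le H(t_2)$ is automatic if $G(t_1)=0$ or $F(t_1)=F(t_2)$. Otherwise it reads
$$\log\frac{P(t_2)}{P(t_1)}\le(1-\rho)\log\frac{\phi(t_2)}{\phi(t_1)}.$$
It holds for all such pairs exactly when $\rho\le\rho^*(F)$.

(ii) If $A$ is constant, $G(t)>0$ implies $F(t)=1$, so the supremum is empty. Otherwise, any $t_1$ strictly between the essential infimum and supremum of $A$ has $G(t_1)>0$ and $F(t_1)<1$. The supremum is then positive.

Next, $m'(q)=\rho R'(q)-c_r$, and $R'$ ranges over $(c_r,c_f)$ on $(q_f,q_r)$. Condition (c) of Proposition 3(ii) is therefore $\rho\le r$. That proposition and part (i) give the remaining claims.

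(iii) For $t\le1$, put $s=F(t)\in(p_0,1]$. Then $\phi(t)=(p_0+s)/2$. For $t\ge1$, $P$ is constant and $H$ is nondecreasing. Thus $H$ is nondecreasing exactly when
$$\Delta(p_0+s)\le(1-\rho)(c_r+\Delta s)\quad\text{for all }s\in(p_0,1].$$
This is tightest at $s=1$, where it reduces to $\rho\le r-p_0(1-r)$.

(iv) When $\rho>r$, the function $m$ is positive on $[q_f,q_r)$. It increases up to $q_p=Q(c_r/\rho)$ and decreases afterward. Because $m(Q(p))=(p-c_r)Q(p)$, we have $m(q_p)/m(q_f)=\Gamma>1$. Hence $m(q_2)\le\Gamma m(q_1)$ whenever $q_f\le q_1<q_2\le q_r$.

Proposition 1(ii) and Lemma EC.2 now give $\mathcal E(y_2)\le\Gamma\mathcal E(y_1)$ for $0<y_1<y_2$. The cases of equal loads or $\mathcal E(y_2)=0$ are immediate, and $y_1=0$ follows by right-continuity. If two equilibria had $E_2>\Gamma E_1$, we could choose $u>E_1$ with $v=\Gamma u<E_2$. Proposition 2 would then contradict this bound.

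For a power distribution, (EC.2) holds at $y(t)$ for every $t\in(0,\bar A]$. The corresponding loads cover $[q_f,q_r)$, so $\mathcal E$ rises by exactly the factor $\Gamma$ between two capacities. By Proposition 2, equilibrium ratios come arbitrarily close to $\Gamma$. *Q.E.D.*

## EC.2. Details of the Counterfactual

Let $A$ be uniform on $[0,2]$. Here $q_f\approx1.376$. For $y\le q_f/2$, load is $q_f$, and welfare increases in $y$ because $\eta\Delta>0.15>V'(q_f/2)$.

Larger capacities can be indexed by the shortfall probability $s\in(0,1]$, which decreases in $y$:
$$q=Q(c_r+\Delta s),\qquad y=\frac q{2s},\qquad S=\frac{qs}2=ys^2 .$$
The fossil share is $s/2$. The elasticity of load with respect to capacity is
$$\omega=\frac{\Delta s}{\Delta s+(1-\rho)(c_r+\Delta s)}\in(0,1),$$
which decreases in $y$. Write $x=(q/k)^{1/(1+\alpha)}$, and let primes denote derivatives in $y$ along the response. Then
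$$\Pi'=\Delta s^2,\qquad S'=(2\omega-1)s^2,\qquad x'=\frac{\omega x}{(1+\alpha)y}.$$
Both $\omega$ and $x/y$ decrease in $y$, so $x'$ does too. Marginal welfare is
$$W'=\xi b\,d\,x'-V'+\eta\Delta s^2+\xi e_f\big[bx'S-(1-bx)S'\big].$$
The bracket is at most $s^2$ in absolute value. Because $\xi e_f<\eta\Delta$ and $\eta\Delta+\xi e_f<0.171$,
$$\xi b\,d\,x'-V'\ \le\ W'\ \le\ \xi b\,d\,x'-V'+0.171s^2. \tag{EC.4}$$
Both bounds decrease in $y$. Evaluating the formulas gives these rounded values.

| $s$ | $q$ | $y$ | $S$ | $x'$ | $V'$ |
|---|---|---|---|---|---|
| 0.64 | 4.254 | 3.323 | 1.361 | not needed | 0.0726 |
| 0.25 | 21.00 | 42.00 | 2.625 | 0.00177 | 0.172 |
| 0.20 | 26.87 | 67.18 | 2.687 | 0.00112 | 0.202 |

For $s\ge0.20$ we have $\omega>1/2$, so $S$ increases in $y$ over this range.

At $d=0$, the upper bound in (EC.4) is negative at $s=0.64$, because $0.171\times0.64^2<0.071$. Every equilibrium therefore has $s>0.64$, and its emissions are below $0.187\times1.362<0.255$.

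At $d=10{,}000$ million tons, $\xi bd=142.5$. The lower bound at $s=0.25$ exceeds $0.07$, and the upper bound at $s=0.20$ is below $-0.03$. Every equilibrium therefore has $0.20<s<0.25$, and its emissions exceed $0.187\times2.624>0.490$. These are the bounds reported in Section 6.
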